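# Identification and Tests for Common Latent Factors in Short Panels Whose Loadings Change Every Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on latent factors with many units and a fixed number of periods usually rests on loadings that stay constant within the sample. This paper lets the $r$ loadings of each unit follow an unknown covariance-stationary process, with no parametric form and no need for a permanent component. I assume that the first autocovariance of the loadings is symmetric positive definite, and that the errors are serially uncorrelated and uncorrelated with the loadings. Second moments then identify the factor space globally from finitely many periods. For almost every factor path and almost every loading process, the necessary and sufficient number of periods is $r^2+(\sqrt2+o(1))r^{3/2}$. For every loading process whose first $5r$ autocovariances are nonsingular, and whose second has a positive definite symmetric part, $250r^2$ periods suffice for almost every factor path. Under random sampling and standard regularity conditions, these results yield a chi-square test for the number of factors common to two panels, and a test that separates a structural break in the loadings from ordinary drift.

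**Keywords:** Latent factor analysis, time-varying loadings, large $n$ and fixed $T$ asymptotics, global identification, common factors.

**JEL codes:** C12, C23, C38, C58, G12.

## 1 Introduction

Factor loadings move over time. A common response is to work with a short window and a large cross-section, and to treat the loadings as constant inside the window. Fortin (2023) follows this route to count the factors common to stocks and corporate bonds. He also finds that no combination of stock loadings is stable between 2019 and 2020, and reads this as a structural break. Another reading is that loadings change every month. In that case they are not constant inside either year, and principal components are in general inconsistent. This raises a basic question: can latent factors be recovered from a short panel in which no loading stays fixed?

The main contribution of this paper is to answer that question for covariance-stationary loadings, and to find the number of periods required. The autocovariances of the loadings are unknown matrices. The first is assumed symmetric positive definite, and the errors are serially uncorrelated. I prove three results for a model with $r$ factors.

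1. For almost every factor path and loading process, global identification holds from $r^2+(\sqrt2+o(1))r^{3/2}$ periods on. It fails with at most $r^2+\sqrt2\,r^{3/2}$ periods. The bounds are explicit for each $r$. For example, 54 months suffice for four factors.
2. An "almost every" statement omits constant loadings and the usual parametric processes. I therefore also treat *every* process that satisfies a persistence condition. For these, $250r^2$ periods suffice for almost every factor path.
3. Under random sampling, identification gives root-$n$ estimators of the factor space and a chi-square test for the number of common factors. It also gives a test that has correct asymptotic size under drift and is consistent against a class of breaks.

The difficulty is that the second moment matrix of the data typically has full rank, so low-rank arguments do not apply. Each lag also brings $r^2$ new nuisance parameters. The proofs show that a rival model would have to satisfy more algebraic relations with the true factor path than its parameters can supply.

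My work is most closely related to the short-panel factor analysis of Fortin (2023) and Fortin, Gagliardini and Scaillet (2022, 2023), which complements the long-panel test of Andreou et al. (2019). Identification with constant loadings and fixed $T$ is studied by Ledermann (1937), Anderson and Rubin (1956), Bekker and ten Berge (1997) and Bai and Mones (2025). The threshold found here plays the role of Ledermann's bound for moving loadings. The literature on time-varying loadings relies on long samples together with smooth changes (Su and Wang (2017)), fluctuations around a permanent component (Bates et al. (2013), Mikkelsen, Hillebrand and Urga (2019)), or observed drivers (Kelly, Pruitt and Su (2019), Pelger and Xiong (2022)). Earnings models such as that of Baker and Solon (2003) attach time-varying prices to latent components with parametric dynamics. The case $r=1$ below is essentially the sensor calibration argument of Paulraj and Kailath (1985). I know of no earlier fixed-$T$ identification result for several factors with unrestricted stationary loading dynamics.

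Three ideas in the proofs have precedents. Sontag (2002) and Ovchinnikov et al. (2022) count the dimensions that a rival parameter can absorb. Connelly (2005) and Casarotti and Mella (2023) pass from local to global identification by using redundant observations. Ådlandsvik (1987) exploits concavity of generic dimensions.

Section 2 sets up the model. Section 3 considers a given loading process, and Section 4 finds the threshold for generic processes. Section 5 develops the tests, and Section 6 concludes. Proofs follow the references.

## 2 Framework

For units $i=1,\dots,n$ and dates $t=1,\dots,T$, let

$$y_{it}=f_t'\beta_{it}+\varepsilon_{it},\tag{1}$$

where $f_t,\beta_{it}\in\mathbb R^r$ are unobserved. We condition on the $T\times r$ factor path $F=(f_1,\dots,f_T)'$.

**Assumption 1** *(i) $E[\beta_{is}\beta_{it}']=C_{t-s}$ for $s\le t$. (ii) $E[\beta_{is}\varepsilon_{it}]=0$ and $E[\varepsilon_{is}\varepsilon_{it}]=0$ for $s\ne t$. (iii) $C_1$ is symmetric positive definite.*

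The autocovariances $C_h$ are uncentered, and the error variances may change freely over time. Assumption 1 gives

$$\sigma_{st}:=E[y_{is}y_{it}]=f_s'C_{t-s}f_t,\qquad s<t.\tag{2}$$

Some restriction like (i) is needed, since otherwise any panel fits any nonvanishing one-factor path. Part (iii) says that loadings are positively autocorrelated and do not rotate systematically. To see its role, take constant loadings with $E[\beta_i\beta_i']=I_r$ and an orthogonal matrix $R$. Then $(R^tf_t,R^t\beta_i)$ satisfies (i) and generates the same data.

Drift invalidates tests based on principal components. Let $r=1$ and $C_h=\phi^h$ with $0<\phi<1$, and let the errors be spherical and uncorrelated with the loadings. A nonvanishing path $F$ is an eigenvector of $(E[y_{is}y_{it}])$ only if $\sum_t\phi^{|t-s|}f_t^2$ does not depend on $s$. This fails for almost every $F$. If a second panel has the same factor and constant loadings, Fortin's statistic $\xi(1)$ therefore diverges, although the factor is common.

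**Lemma 1** *For almost every $F$, every $h\ge1$ and every $\mathcal S\subset\{1,\dots,T-h\}$, the linear map $D\mapsto(f_s'Df_{s+h})_{s\in\mathcal S}$ on $r\times r$ matrices has rank $\min(|\mathcal S|,r^2)$.*

Lags beyond $H:=T-r^2$ thus place no restriction on $F$. For $T>r^2$, let $C=(C_1,\dots,C_H)$, and let $\sigma(F,C)$ stack the moments (2) with $t-s\le H$. We call $C$ *admissible* if $C_1$ is symmetric positive definite. Every admissible sequence belongs to a stationary process, because $C_0$ can be taken large.

**Definition 1** *An admissible pair $(F,C)$ with $\operatorname{rank}F=r$ is identified if the following two conditions hold.*

*(a) Every admissible $(\tilde F,\tilde C)$ with $\tilde r\le r$ factors and the same moments up to lag $H$ has $\tilde r=r$ and $\tilde F=FA$, with $A$ nonsingular.*

*(b) Every $(U,D)$ in the kernel of the derivative of $\sigma$ at $(F,C)$, with $D_1$ symmetric, has $U=FA$ for some $A$.*

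Part (a) is global. It identifies $\operatorname{col}(F)$, and it identifies $r$ as the smallest number of factors that fits. By Lemma 1 it also gives $\tilde C_h=A^{-1}C_hA'^{-1}$ for $h\le H$. Part (b) is the rank condition needed for root-$n$ inference.

Regarding notation, $e_a$ is the $a$th unit vector, $\operatorname{col}(\cdot)$ is the column space, and $\Rightarrow$ is convergence in distribution. "Almost every" refers to Lebesgue measure on the free entries.

## 3 Given loading dynamics

In this section $C$ is fixed but unknown, and only the factor path is generic.

**Assumption 2** *The matrices $C_1,\dots,C_{5r}$ are nonsingular, and $C_2+C_2'$ is positive definite.*

Examples include constant loadings with a nonsingular second moment, mutually uncorrelated AR(1) loadings with positive coefficients, and loadings that each unit redraws with a fixed probability below one. Independent sums of such processes also qualify. Some persistence is necessary, since serially uncorrelated loadings cannot be told from errors.

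**Proposition 1** *Let $C$ be admissible and satisfy Assumption 2, and let $T\ge250r^2$. Then $(F,C)$ is identified for almost every $F$.*

The rival model in Definition 1 need not satisfy Assumption 2. The constant 250 is not optimized, but Section 4 shows that the order $r^2$ cannot be improved.

Identification is unaffected when each $f_t$ is multiplied by a nonzero scalar. By Fubini's theorem, Proposition 1 therefore still holds when one column of $F$ is any fixed vector without zeros. A column of ones accommodates drifting alphas, or a stationary error component that is persistent in the sense of Assumption 2.

## 4 Generic loading dynamics

We begin with an order condition. For $H=T-r^2\ge1$, the number of moments minus the number of free parameters is

$$d(T,r):=\tfrac12\left[H^2-(2r+1)H-r(r-1)(2r-1)\right].$$

**Proposition 2** *Let $T>r$, and suppose that $T\le r^2$ or $d(T,r)<0$. This covers every $T\le r^2+\sqrt2\,r^{3/2}$. For almost every $F$ and admissible $(C_1,\dots,C_{T-1})$, there are arbitrarily close admissible pairs with the same $\sigma_{st}$ for all $s<t$ and a different factor space.*

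*If loadings and errors are independent centered Gaussian vectors with nonsingular covariance matrices, these pairs generate the same distribution of the data.*

In the Gaussian case, two such panels that share all $r$ factors are therefore indistinguishable from two panels that share fewer.

Let $T^*(r)$ be the smallest integer such that almost every admissible $(F,C)$ is identified for all $T\ge T^*(r)$. The main result shows that the order condition is sharp up to and including its second-order term.

**Proposition 3** *(i) We have $T^*(1)=4$. For $r\ge2$ and any integer $p\ge2$, put $\ell=2p+1$ and $T_1=pr+\lfloor\frac{r-1}2\rfloor+\ell\lceil\frac{(r-1)^2}{\ell-2}\rceil$. Then*

$$T^*(r)\le T_1+\lfloor T_1/\ell\rfloor+p(2r-1)+2p\lceil r/2\rceil+4.$$

*(ii) As $r\to\infty$,*

$$T^*(r)=r^2+(\sqrt2+o(1))\,r^{3/2}.$$

With $p=2$, Propositions 2 and 3 give the following numbers of periods.

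| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Necessary | 4 | 10 | 19 | 31 | 45 |
| Sufficient | 4 | 24 | 42 | 54 | 84 |

The symmetry of $C_1$ is needed only for special processes such as constant loadings. Propositions 2 and 3 remain true, with the same proofs, if admissibility only requires $C_1+C_1'$ to be positive definite and $D_1$ is unrestricted.

## 5 Tests

### 5.1 Common factors between two panels

Consider two panels $j=1,2$ observed at the same dates, with $n_j$ units, $r_j$ factors, paths $F_j$ and their own loading dynamics. Let $k_0=\dim(\operatorname{col}F_1\cap\operatorname{col}F_2)$. As in Fortin (2023), we test $k_0=k$ against $k_0<k$.

**Assumption 3** *Given the factor paths, the panels are independent and $n_1/n_2\to\mu\in(0,\infty)$. Within each panel, the vectors $(y_{i1},\dots,y_{iT})$ are i.i.d. with finite fourth moments. The products $y_{is}y_{it}$, $s<t$, have a nonsingular covariance matrix.*

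For a candidate number of factors $r$, let $\hat\sigma_j$ and $\hat\Omega_j$ be the sample mean and sample covariance of the products with lags up to $T-r^2$. Put

$$\mathcal Q_j(F,C)=n_j\big(\hat\sigma_j-\sigma(F,C)\big)'\hat\Omega_j^{-1}\big(\hat\sigma_j-\sigma(F,C)\big).$$

For a large constant $B$, let $\Theta(r)$ be the compact set of admissible pairs with $F'F=I_r$, $\lambda_{\min}(C_1)\ge1/B$ and $\|C_h\|\le B$.

**Definition 2** *The specification statistic is $J_j(r)=\min_{\Theta(r)}\mathcal Q_j$. The statistic for $k$ common factors is*

$$\Lambda(k)=\min(\mathcal Q_1+\mathcal Q_2)-J_1(r_1)-J_2(r_2),$$

*where the minimum is over the points of $\Theta(r_1)\times\Theta(r_2)$ whose factor spaces intersect in dimension at least $k$.*

**Proposition 4** *Let Assumptions 1 and 3 hold. Suppose that each panel is identified, and that its normalized true parameter satisfies the bounds involving $B$ strictly. As $n_1,n_2\to\infty$:*

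*(i) $J_j(r_j)\Rightarrow\chi^2_{d(T,r_j)}$, and $\min\{r\ge1:J_j(r)\le\log n_j\}$ equals $r_j$ with probability approaching one.*

*(ii) The projector on the estimated factor space is root-$n_j$ consistent and asymptotically normal.*

*(iii) If $k_0=k>\max(0,r_1+r_2-T)$, then $\Lambda(k)\Rightarrow\chi^2_{k(T-r_1-r_2+k)}$. If $k_0<k\le\min(r_1,r_2)$, then $\Lambda(k)\to\infty$ in probability.*

Propositions 1 and 3 are applied to each panel separately. They place no restriction on how $F_1$ and $F_2$ are related.

### 5.2 Break or drift

Under drift, loadings in two periods differ even when nothing structural has happened. To describe a genuine break after date $T_b$, replace Assumption 1(i) by

$$E[\beta_{is}\beta_{it}']=\begin{cases}C_{t-s},&s<t\le T_b,\\ C_{t-s}R,&s\le T_b<t,\\ C^*_{t-s},&T_b<s<t,\end{cases}\qquad C_1^*\ne R'C_1R.\tag{3}$$

The inequality says that the break is more than a change of basis. Model (3) covers a one-time reshuffling of centered drifting loadings, with $C^*=C$ and $R=\lambda I_r$, $0\le\lambda<1$. It also covers constant loadings that jump to a vector that is not a linear transformation of the old one, as in Section 6.2 of Fortin (2023).

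**Proposition 5** *Let (3), Assumption 1(ii) and the within-panel conditions of Assumption 3 hold, with $C_h$ nonsingular for $h<2r$. Suppose that each regime has at least $r^2+2r$ dates. For almost every $F$ at which both regimes are identified separately, $J(r)\to\infty$ in probability.*

For a given $r$, the test based on $J(r)$ thus has correct asymptotic size under drift and detects (3). It does not require knowledge of $T_b$.

## 6 Concluding remarks

Latent factors can be identified in a short panel even when every loading changes in every period. Under Assumption 1, the generic cost is $r^2+(\sqrt2+o(1))r^{3/2}$ periods, and tests for common factors remain available.

Three questions are left open. I have not determined $T^*(r)$ exactly for $r\ge2$. The distribution theory is pointwise and does not cover loadings with vanishing persistence. Finally, the minimum distance criterion is not convex, and I give no efficient algorithm for its global minimum.

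## References

Ådlandsvik, B., 1987. Joins and higher secant varieties. Mathematica Scandinavica 61, 213-222.

Anderson, T. W., and Rubin, H., 1956. Statistical inference in factor analysis. Proceedings of the Third Berkeley Symposium 5, 111-150.

Andreou, E., Gagliardini, P., Ghysels, E., and Rubin, M., 2019. Inference in group factor models with an application to mixed-frequency data. Econometrica 87, 1267-1305.

Bai, J., and Mones, P., 2025. Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.

Baker, M., and Solon, G., 2003. Earnings dynamics and inequality among Canadian men, 1976-1992. Journal of Labor Economics 21, 289-321.

Bates, B., Plagborg-Møller, M., Stock, J., and Watson, M., 2013. Consistent factor estimation in dynamic factor models with structural instability. Journal of Econometrics 177, 289-304.

Bekker, P., and ten Berge, J., 1997. Generic global identification in factor analysis. Linear Algebra and its Applications 264, 255-263.

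Casarotti, A., and Mella, M., 2023. From non-defectivity to identifiability. Journal of the European Mathematical Society 25, 913-931.

Connelly, R., 2005. Generic global rigidity. Discrete and Computational Geometry 33, 549-563.

Fortin, A.-P., 2023. Tests for the number of common latent factors between two short panels. Working Paper.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2022. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2023. Latent factor analysis in short panels. arXiv:2306.14004.

Kelly, B., Pruitt, S., and Su, Y., 2019. Characteristics are covariances: a unified model of risk and return. Journal of Financial Economics 134, 501-524.

Ledermann, W., 1937. On the rank of the reduced correlational matrix in multiple-factor analysis. Psychometrika 2, 85-93.

Mikkelsen, J., Hillebrand, E., and Urga, G., 2019. Consistent estimation of time-varying loadings in high-dimensional factor models. Journal of Econometrics 208, 535-562.

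Ovchinnikov, A., Pillay, A., Pogudin, G., and Scanlon, T., 2022. Multi-experiment parameter identifiability of ODEs and model theory. SIAM Journal on Applied Algebra and Geometry 6, 339-367.

Paulraj, A., and Kailath, T., 1985. Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase. Proceedings of ICASSP, 640-643.

Pelger, M., and Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business & Economic Statistics 40, 1315-1333.

Shapiro, A., 1986. Asymptotic theory of overparameterized structural models. Journal of the American Statistical Association 81, 142-149.

Sontag, E., 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. Journal of Nonlinear Science 12, 553-583.

Su, L., and Wang, X., 2017. On time-varying factor models: estimation and testing. Journal of Econometrics 198, 84-101.

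## A Preliminary results

An array is *generic* over a countable field $\mathbb K\subset\mathbb R$ if its entries are algebraically independent over $\mathbb K$. Almost every array is generic. A matrix with polynomial entries attains its maximal rank at generic arguments.

Write $\operatorname{td}(x\mid\mathbb K)$ for the transcendence degree of $\mathbb K(x)$ over $\mathbb K$. We use three standard facts.

- The degree is additive in towers. In particular, adjoining $y$ to $\mathbb K$ lowers $\operatorname{td}(x\mid\cdot)$ by at most $\operatorname{td}(y\mid\mathbb K)$.
- If $x\in\mathbb R^r$ solves $\rho$ independent linear equations over $\mathbb K$, then $\operatorname{td}(x\mid\mathbb K)\le r-\rho$.
- An $r\times r$ matrix of rank $\rho$ has degree at most $2r\rho$.

Unless stated otherwise, $\mathbb K$ is the field generated by the entries of $C$, and $F$ is generic over $\mathbb K$.

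### Proof of Lemma 1

It suffices to attain the rank at one $F$. The pairs $(s,s+h)$, $s\in\mathcal S$, form disjoint paths. Set the last vector of each path equal to the first vector of the next, which produces a single path. Along it, let the vectors be unit vectors that follow an Euler circuit of the complete directed graph with loops on $\{1,\dots,r\}$. The first $\min(|\mathcal S|,r^2)$ functionals are then distinct entries of $D$. The lemma therefore holds at every generic $F$. ∎

**Lemma 2** *Let $\mathbb L_1\subset\mathbb L_2\subset\cdots$ be fields and $x_i\in\mathbb R^r$, with $x_1,\dots,x_{i-1}$ over $\mathbb L_i$. Put $d_i=r-\operatorname{td}(x_i\mid\mathbb L_i)$, and let $E_i$ be matrices over $\mathbb L_1$. If the vectors $E_ix_i$ span a space of dimension at most $d$, then $\operatorname{rank}E_i\le d_i+d$ for all but at most $d$ indices.*

*Proof.* The span $V_i$ of the $E_jx_j$, $j<i$, is defined over $\mathbb L_i$. At most $d$ indices have $E_ix_i\notin V_i$. For any other index, $x_i$ solves at least $\operatorname{rank}E_i-d$ independent linear equations over $\mathbb L_i$. ∎

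### One equation for both parts of Definition 1

For $\theta\in\{0,1\}$, put $g_t=f_t+\theta u_t$ and consider

$$g_s'D_{t-s}g_t+u_s'C_{t-s}g_t+f_s'C_{t-s}u_t=0,\qquad 1\le t-s\le H.\tag{4}$$

For $\theta=0$, this describes the kernel in Definition 1(b). For $\theta=1$, it says that the pair with path $(g_t)$ and $\tilde C=C+D$ has the same moments as $(F,C)$. A rival with $\tilde r<r$ is included by padding its path with zeros and $\tilde C_h$ with an identity block.

In both cases it suffices to show that $u_t=Mg_t$ for one matrix $M$ and all $t$. Indeed, for $\theta=1$ we then have $f_t=(I-M)g_t$, and $I-M$ is nonsingular because $F$ has rank $r$.

Take $r$ dates $s<t$ with $C_{t-s}$ nonsingular. The rows $f_s'C_{t-s}$ are linearly independent, so (4) can be solved for $u_t$. This gives the following rule.

**(R)** If $g_s,u_s,D_{t-s}$ are over a field $\mathbb L\supset\mathbb K$ for these $r$ dates, then $u_t=M_tg_t$ with $M_t$ over $\mathbb L$.

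Put $G_t=I-\theta M_t$, so that $f_t=G_tg_t$. For two dates at which such matrices are defined, (4) becomes

$$g_s'E_{st}g_t=0,\qquad E_{st}:=D_{t-s}+M_s'C_{t-s}+G_s'C_{t-s}M_t.\tag{5}$$

For $\theta=1$, we have $E_{st}=\tilde C_{t-s}-G_s'C_{t-s}G_t$.

**Lemma 3** *Let (4) hold, with $\max(r,2)\le w\le H$ and $T\ge w+2r$. Let $\mathcal G$ be a set of dates at which $u_t=M_tg_t$ and $G_t$ is nonsingular. Suppose that $C_{t-s}$ is nonsingular and $E_{st}=0$ for all $s<t$ in $\mathcal G$. Suppose also that:*

*(a) $M_s=M_{s+1}$ for some $s,s+1\in\mathcal G$;*

*(b) for each $1\le j<w$, the set $\mathcal G$ contains a triple $\{s,s+j,s+j+1\}$;*

*(c) any $w$ consecutive dates in $[\min\mathcal G,\max\mathcal G]$ include at least $r$ elements of $\mathcal G$.*

*Then $u_t=Mg_t$ for one matrix $M$ and all $t$.*

*Proof.* Let $s<t$ and $s,t,s+j,t+j\in\mathcal G$. Compare $E_{st}=0$ with $E_{s+j,t+j}=0$, and use

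$$M_s'C_h+G_s'C_hM_t=C_hM_t+M_s'C_hG_t.$$

This shows that $M_s=M_{s+j}$ if and only if $M_t=M_{t+j}$. So equality for one pair at distance $j$ gives equality for all such pairs. By (a), (b) and induction, it holds for every $j\le w$.

By (c), neighbors in $\mathcal G$ are at most $w$ apart, so $M_t=M$ on $\mathcal G$. Each lag $h\le w$ occurs in $\mathcal G$. Hence $C_h$ is nonsingular and $D_h=-M'C_h-(I-\theta M)'C_hM$ for these lags.

Put $u_t^*=u_t-Mg_t$. For $t-s\le w$, equation (4) reads

$$u_s^{*\prime}C_{t-s}(f_t+\theta u_t^*)+f_s'C_{t-s}u_t^*=0.$$

Thus $u_t^*=0$ whenever $u^*$ vanishes at $r$ of the $w$ dates before $t$, or at $r$ of the $w$ dates after $t$. Start from an interval of $w$ dates as in (c). Induction gives $u^*=0$ at all later and all earlier dates. One of these two sides has at least $r$ dates, and induction from that side fills the interval. ∎

## B Proofs of the propositions

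### Proof of Proposition 1

Fix a solution of (4) with $D_1$ symmetric and $C_1+\theta D_1$ positive definite. Put

$$\tau=\operatorname{td}(D_1,\dots,D_{5r}\mid\mathbb K),\qquad\Delta=\tau+r^2.$$

A priori $\tau$ can be of order $r^3$. We first show that it is of order $r^2$.

*Step 1: anchors.* Let $\mathcal A$ be the multiples of 5 in $[1,T]$, and $\mathcal N$ the other dates in $(5r,T]$. Let $\mathbb L$ be generated over $\mathbb K$ by $D_1,\dots,D_{5r}$, by $u_5,u_{10},\dots,u_{5r}$, and by $g_s$ for $s\in\mathcal A$. Its degree over $\mathbb K$ is at most $\Delta+r|\mathcal A|$.

By (R) and induction, $u_s$ and $f_s$ are over $\mathbb L$ for every anchor $s$. For $t\in\mathcal N$, the $r$ preceding anchors give $u_t=M_tg_t$ with $M_t$ over $\mathbb L$. Since $F$ is generic,

$$\operatorname{td}\big((f_t)_{t\in\mathcal N}\mid\mathbb L\big)\ge r|\mathcal N|-\Delta.\tag{6}$$

For $t\in\mathcal N$, let $\mathbb L_t=\mathbb L(g_s:s\in\mathcal N,s<t)$, $d_t=r-\operatorname{td}(g_t\mid\mathbb L_t)$ and $c_t=r-\operatorname{rank}G_t$. Because $f_t=G_tg_t$ with $G_t$ over $\mathbb L$, inequality (6) gives

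$$\sum_t d_t\le\Delta,\qquad\sum_t c_t\le\Delta.$$

*Step 2: the matrices $E_{st}$ have small average rank.* Consider the pairs $s<t$ in $\mathcal N$ with $t-s\le5r$. For fixed $t$, the vectors $E_{st}'g_s$ are over $\mathbb L_t$ and orthogonal to $g_t$. They therefore span at most $d_t$ dimensions. By Lemma 2, $\operatorname{rank}E_{st}\le d_s+d_t$ for all but $d_t$ values of $s$. Each date belongs to at most $8r$ pairs, so

$$\sum_{s,t}\operatorname{rank}E_{st}\le r\Delta+8r\Delta=9r\Delta.\tag{7}$$

*Step 3: small ranks force small $\tau$.* Take a triple $\{5b+1,5b+2,5b+3\}$ with $b\ge r$ and $5b+3+5r\le T$. Shift the labels so that it is $\{1,2,3\}$. Adjoin $M_1,M_2,M_3$ to $\mathbb K$, together with all the $E_{st}$ in (7) that have $s\in\{1,2,3\}$. This costs at most $3r^2+2r\sum_{s=1}^3\sum_t\operatorname{rank}E_{st}$ degrees.

Now proceed for $h=1,\dots,5r$, with $M_t$ already available for the non-anchors $1\le t\le h+2$. One of $h+1$ and $h+2$ is not an anchor, so $E_{1,h+1}$ or $E_{2,h+2}$ determines $D_h$. If $h+3$ is not an anchor, then $E_{3,h+3}$ determines $G_3'C_hM_{h+3}$. Adjoining $M_{h+3}$ then costs at most $rc_3$ degrees, and this happens $4r$ times. Therefore

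$$\tau\le3r^2+2r\sum_{s=1}^3\sum_t\operatorname{rank}E_{st}+4r^2c_3.$$

There are $\lfloor(T-3)/5\rfloor-2r+1\ge44r^2$ such triples, and they are disjoint. Averaging over them and using (7) gives

$$\Delta\le4r^2+\frac{22r^2}{44r^2}\,\Delta,\qquad\text{so that}\qquad\Delta\le8r^2.$$

*Step 4: a window with few bad dates.* Choose a maximal set $\mathcal N_0\subset\mathcal N$ such that $(f_t)_{t\in\mathcal N_0}$ is generic over $\mathbb L$. Call the other dates of $\mathcal N$ bad. By (6) there are at most $8r^2$ bad dates. On $\mathcal N_0$, the matrices $G_t$ are nonsingular and the $g_t$ are jointly generic over $\mathbb L$. Hence (5) gives $E_{st}=0$ for $s,t\in\mathcal N_0$ with $0<t-s\le5r$.

There are more than $40r$ windows $\{5rb+1,\dots,5r(b+1)\}$ with $b\ge1$. One of them has fewer than $r/5$ bad dates. Let $\mathcal G$ be its intersection with $\mathcal N_0$, and take $w=2r$.

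The window contains $r$ runs of four consecutive non-anchors, so one run lies in $\mathcal G$. For $r=1$ this gives condition (b) of Lemma 3. For $r\ge2$ and $j<2r$, let $s$ range over the first $3r$ dates of the window. At least $2\lfloor3r/5\rfloor\ge2r/3$ values make $\{s,s+j,s+j+1\}$ free of anchors, and bad dates exclude fewer than $3r/5$ of them. This gives (b). Any $2r$ consecutive dates of the window contain at most $\lceil2r/5\rceil+\lfloor(r-1)/5\rfloor\le r$ anchors or bad dates, which gives (c).

*Step 5: condition (a).* Label the run $1,2,3,4$. Put $A=C_1^{1/2}$ and $W=A^{-1}C_2A^{-1}$. The matrix $S=W+W'$ is positive definite.

If $\theta=1$, put $N_t=AG_t\tilde C_1^{-1/2}$. Lag one gives $N_t'N_{t+1}=I$, so $N_3=N_1$ and $N_4=N_2=N_1'^{-1}$. Lag two gives $N_1'WN_1=N_2'WN_2$. With $P=N_1N_1'$, this says $PWP=W$. Hence $(S^{1/2}PS^{1/2})^2=S^2$, and uniqueness of positive definite square roots gives $P=I$. Thus $N_1=N_2$.

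If $\theta=0$, put $N_t=AM_tA^{-1}$. Lag one says that $N_t'+N_{t+1}$ is a fixed symmetric matrix. Hence $N_3=N_1$, $N_4=N_2$, and $P=N_1-N_2$ is symmetric. Lag two gives $PW+WP=0$, so $\operatorname{Tr}(PSP)=0$ and $P=0$.

In both cases $M_1=M_2$, and Lemma 3 completes the proof. ∎

### Proof of Proposition 2

Use (4) with $\theta=0$ and all lags up to $T-1$. A matrix $U$ extends to a solution exactly when, for each $h$, the vector $(u_s'C_hf_{s+h}+f_s'C_hu_{s+h})_s$ lies in the range of $D_h\mapsto(f_s'D_hf_{s+h})_s$.

If $H\ge1$, Lemma 1 shows that this imposes at most

$$\nu=\tfrac12r(r-1)+\tfrac12H(H-1)=d(T,r)+r(T-r)$$

linear conditions on $U$. The first term of $\nu$ comes from the symmetry of $D_1$. If $r<T\le r^2$, only lag one imposes conditions, and there are at most $T-2<r(T-r)$ of them.

In either case the solutions $U$ form a space of dimension greater than $r^2$. Some solution is therefore not of the form $FA$. At a generic point the moment map has locally constant rank, so this solution is tangent to a curve on which the moments are constant. The space $\operatorname{col}(F)$ changes along that curve.

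In the Gaussian case, keep $C_0$ fixed and adjust the error variances to match each $E[y_{it}^2]$. Near the starting point, the covariance matrices of the loadings and errors remain positive definite. The Gaussian distribution of the data is then unchanged.

Finally, $d(T,r)$ is convex in $H$ and negative at $H=1$. At $H=\sqrt2\,r^{3/2}$ we have $(2r+1)H\ge4r^2$, so $2d(T,r)\le-r^2-r<0$. ∎

### Proof of Proposition 3

The lower bounds follow from Proposition 2.

Let $r=1$ and $T\ge4$. For a rival path, put $a_t=\tilde f_t/f_t$. For $h=1,2$, the product $a_sa_{s+h}$ is nonzero and does not depend on $s$. Lag one gives $a_t=a_{t+2}$, lag two gives $a_1^2=a_2^2$, and admissibility gives $a_1a_2>0$. So $a_t$ is constant. The same argument with sums in place of products gives Definition 1(b).

From now on $r\ge2$.

*Step 1: from the rank condition to global identification.* Suppose that Definition 1(b) holds generically with $T_0$ dates, where $H_0:=T_0-r^2\ge2r+3$. We show that $T^*(r)\le T_0+r+4$. Let the free entries of $(F,C)$ be generic over $\mathbb Q$, and let $T\ge T_0+r+4$.

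For $\theta=0$, subtract a solution of the form $u_t=Mf_t$ so that $u_t=0$ for $t\le T_0$. Lemma 1 gives $D_h=0$ for $h\le H_0$. Equation (4) then gives $u_t=0$ for all $t$.

For $\theta=1$, let $\sigma^0$ collect the moments with dates up to $T_0$ and lags up to $H_0$. Let $q$ be the number of free entries in $C_1,\dots,C_{H_0}$. By the Jacobian criterion for algebraic independence,

$$\operatorname{td}(\sigma^0\mid\mathbb Q)=r(T_0-r)+q.$$

Change the rival's basis so that the first $T_0$ rows of its path are in reduced column echelon form. At most $r(T_0-r)$ of these entries differ from 0 and 1. Together with $\tilde C_1,\dots,\tilde C_{H_0}$, they generate a field that contains $\sigma^0$ and has degree at most $r(T_0-r)+q$. They are therefore algebraic over $\mathbb Q(\sigma^0)$.

It follows that $\mathbb L=\mathbb K(D_h,g_s,u_s:h\le H_0,s\le T_0)$ is algebraic over $\mathbb K(f_1,\dots,f_{T_0})$. So the $f_t$ with $t>T_0$ are generic over $\mathbb L$. Let $\mathcal G$ be the next $r+4$ dates, and apply (R) with the dates $T_0-r+1,\dots,T_0$. On $\mathcal G$, the $G_t$ are nonsingular and $E_{st}=0$. Conditions (b) and (c) of Lemma 3 hold with $w=r$.

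To check (a), label six consecutive dates of $\mathcal G$ as $1,\dots,6$, and put $Z_t=G_{t+1}G_t^{-1}$. Comparing $E_{st}$ with $E_{s+1,t+1}$ gives

$$Z_s'C_{t-s}Z_t=C_{t-s},\qquad1\le s<t\le5.$$

With $X_h=C_h^{-1}C_{h+1}$, this implies $X_hZ_5=Z_4X_h$ for $h=1,2,3$. Thus $Z_4$ commutes with the generic pair $X_2X_1^{-1}$, $X_3X_1^{-1}$. Hence $Z_4=Z_5=\lambda I$, and $Z_4'C_1Z_5=C_1$ gives $\lambda^2=1$. Since $\tilde C_1=\lambda G_4'C_1G_4$, admissibility gives $\lambda=1$. So $M_4=M_5$, and Lemma 3 applies.

*Step 2: separating the factors.* It remains to establish Definition 1(b) generically. Choose disjoint sets of lags $\mathcal H_1,\dots,\mathcal H_r\subset\{1,\dots,H\}$. Specialize to $C_h=e_ae_a'$ for $h\in\mathcal H_a$, and $C_h=0$ otherwise. Let $x$ and $z$ be the $a$th columns of $F$ and $U$. For $\theta=0$, equation (4) includes

$$f_s'D_hf_{s+h}+z_sx_{s+h}+x_sz_{s+h}=0,\qquad h\in\mathcal H_a,\ 1\le s\le T-h.\tag{8}$$

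Suppose that (8) forces $z\in\operatorname{col}(F)$ for each $a$. By Lemma 1, the kernel of the derivative then has dimension $r^2$ at this specialization. Its generic dimension is no larger, which gives Definition 1(b).

In the rest of the proof, $F$ is generic over $\mathbb Q$ and the $D_h$ are unrestricted. For $\ell=2p+1\ge5$, call $\{j\ell+1,\dots,j\ell+p\}$ and $\{j\ell+p+1,\dots,j\ell+2p\}$, $j\ge0$, *blocks of period $\ell$*. We need two lemmas.

**Lemma 4** *Let $\mathcal H_a$ be a block of period $\ell$ with elements at most $\bar h$, and let $T_1\ge\bar h+\ell\lceil(r-1)^2/(\ell-2)\rceil$. On the dates $1,\dots,T_1$, the solutions $(z,D)$ of (8) form a space of dimension at most*

$$p(2r-1)+2p\lceil\bar h/\ell\rceil+\lfloor T_1/\ell\rfloor.$$

*Proof.* Specializing $F$ can only raise the dimension. Let $x$ be the indicator of the multiples of $\ell$, and keep the other columns generic.

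For $s\not\equiv0,-h\pmod\ell$, we have $x_s=x_{s+h}=0$. There are at least $(r-1)^2$ such values of $s$. By Lemma 1, $D_h$ vanishes outside row and column $a$. This leaves $p(2r-1)$ entries in total.

Each nonzero residue equals $h$ or $-h$ for some $h\in\mathcal H_a$. If $t\equiv h$ and $t>h$, the equation at $s=t-h$ determines $z_t$ from $D_h$. If $t\equiv-h$ and $t\le T_1-h$, the equation at $s=t$ does so. What remains is at most $\lceil\bar h/\ell\rceil$ dates in each nonzero residue class, and the multiples of $\ell$. ∎

**Lemma 5** *Let (8) hold for the lags $h$ and $h+1$. If $(T-2h-1)/13>\operatorname{td}(D_h,D_{h+1}\mid\mathbb Q)$, then $z\in\operatorname{col}(F)$.*

*Proof.* Each quadruple $\{s,s+h,s+h+1,s+2h+1\}$ meets at most 12 others. So there are at least $(T-2h-1)/13$ disjoint quadruples. On one of them, the $f_t$ are generic over $\mathbb Q(D_h,D_{h+1})$.

Put $\varphi_t=f_t/x_t$, $\zeta_t=z_t/x_t$ and $b_h(\varphi,\psi)=\varphi'D_h\psi$. Equation (8) becomes $\zeta_s+\zeta_{s+h}=-b_h(\varphi_s,\varphi_{s+h})$. Label the quadruple $1,2,3,4$ and eliminate $\zeta$ to get

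$$b_h(\varphi_1,\varphi_2)+b_h(\varphi_3,\varphi_4)=b_{h+1}(\varphi_1,\varphi_3)+b_{h+1}(\varphi_2,\varphi_4).$$

By genericity, this is an identity on the hyperplane $\{\varphi:e_a'\varphi=1\}$. Taking $\varphi_3=\varphi_4=e_a$ gives $b_h(\varphi,\psi)=-v'\varphi-v'\psi$ there, for some vector $v$. Taking all four points equal to $e_a$, and then only $\varphi_2=\varphi_4=e_a$, gives the same formula for $b_{h+1}$.

Hence $\zeta_t^*=\zeta_t-v'\varphi_t$ satisfies $\zeta_s^*=-\zeta_{s+h}^*$ and $\zeta_s^*=-\zeta_{s+h+1}^*$ throughout the sample. So $\zeta^*$ is constant, and therefore zero. This means $z=Fv$. ∎

*Step 3: part (i).* Let $\mathcal H_1,\dots,\mathcal H_r$ be the first $r$ blocks of period $\ell$. Their largest element is $\bar h=pr+\lfloor(r-1)/2\rfloor\le\ell\lceil r/2\rceil$. Fix $a$. Let $\rho(T)$ be the rank of (8) with $T$ dates, and let $\kappa(T)=T+pr^2-\rho(T)$ be the dimension of its solution space.

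For $T>\bar h$, the equations on $[1,T+1]$ are those on $[1,T]$ together with those on $[2,T+1]$. These two systems share the equations on $[2,T]$. Rank is submodular, and generic rank is invariant under a shift of the dates. Hence

$$\rho(T+1)+\rho(T-1)\le2\rho(T),$$

so $\kappa$ is convex on $T\ge\bar h$. Always $\operatorname{td}(D_h,D_{h+1}\mid\mathbb Q)\le2r^2$, so Lemmas 1 and 5 give $\kappa(T)=r$ for all large $T$. By convexity, $\kappa$ falls by at least one per date until it reaches $r$.

Lemma 4 now shows that $\kappa(T_0)=r$ for

$$T_0=T_1+\lfloor T_1/\ell\rfloor+p(2r-1)+2p\lceil r/2\rceil-r.$$

The solutions with $z\in\operatorname{col}(F)$ already fill $r$ dimensions, so there are no others. Moreover,

$$T_0-r^2\ge\bar h+(3r-1)(p-1)\ge\max(\bar h,2r+3).$$

Steps 1 and 2 give part (i).

*Step 4: part (ii), allocation of the long lags.* Fix $\delta>0$ and let $r\to\infty$. Put

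$$m=(\sqrt2+\delta)r^{3/2},\qquad T_1=r^2+\lceil m\rceil,\qquad T=T_1+\lceil\delta r^{3/2}\rceil.$$

Fix an integer $Q$ with $(\sqrt2+\delta)^2(Q-1)(Q-2)>2Q^2$ and $Q\ge3$. For $q=1,\dots,Q-2$, define

$$I_q=\big(qm/Q,\,(q+1)m/Q\big],\qquad N_q=m(Q-q-1)/Q.$$

Let $\ell_q$ be the smallest odd integer that is at least $2+2r^2/N_q$. It is of order $\sqrt r$. For large $r$,

$$\ell_q\Big\lceil\frac{(r-1)^2}{\ell_q-2}\Big\rceil\le(r-1)^2+\frac{2r^2}{\ell_q-2}+\ell_q\le r^2+N_q.$$

Lemma 4 therefore applies to every block of period $\ell_q$ inside $I_q$. The interval contains $(1+o(1))\,mN_q/(Qr^2)$ disjoint such blocks. Summing over $q$ gives

$$(1+o(1))\,(\sqrt2+\delta)^2\,\frac{(Q-1)(Q-2)}{2Q^2}\,r>r$$

blocks. Assign a different block to each factor. For each factor, the bound in Lemma 4 is at most $cr^{3/2}$, where $c$ depends only on $\delta$.

Put $j=\lceil4c/\delta\rceil$ and $\omega=4(j+3)$. Let $\mathcal H_a$ consist of the block assigned to $a$ and the *short lags* $(a-1)\omega+1,\dots,a\omega$. For large $r$ these sets are disjoint.

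*Step 5: part (ii), removal of the remaining solutions.* Let $(z,D)$ solve (8) on $[1,T]$. Put $\mathbb L=\mathbb Q(f_s,z_s:s\le T_1)$. By Step 4, its degree over $\mathbb Q(f_1,\dots,f_{T_1})$ is at most $cr^{3/2}$. By Lemma 1, $D_h$ is over $\mathbb L$ for every short lag $h$.

For $t>T_1$, put $\mathbb L_t=\mathbb L(f_s:T_1<s<t)$ and $d_t=r-\operatorname{td}(f_t\mid\mathbb L_t)$. Then $\sum_td_t\le cr^{3/2}$. Also, (8) and induction give $z_s\in\mathbb L_t$ for $s<t$.

The interval $(T_1+\omega r,T]$ has at least $\delta r^{3/2}/2$ dates for large $r$. By averaging, one of them satisfies

$$d_t+\frac1\omega\sum_{h\text{ short}}d_{t-h}\le j.$$

For short $h$, the vector $v_h=(D_h'f_{t-h}+z_{t-h}e_a)/x_{t-h}$ is over $\mathbb L_t$, and $v_h'f_t=-z_t$. The differences of the $v_h$ are orthogonal to $f_t$, so they span at most $d_t$ dimensions. Consequently the vectors $D_h'f_{t-h}$ span at most $j+2$ dimensions.

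By Lemma 2, $\operatorname{rank}D_h\le d_{t-h}+j+2$ for all but $j+2$ short lags. At most $\omega/4=j+3$ short lags have $d_{t-h}>4j$. Together these exceptions number fewer than $\omega/2$. Hence two consecutive short lags $h$ and $h+1$ both have rank at most $5j+2$, and

$$\operatorname{td}(D_h,D_{h+1}\mid\mathbb Q)\le4r(5j+2)<r^2/13\le(T-2h-1)/13$$

for large $r$. Lemma 5 gives $z\in\operatorname{col}(F)$.

By Steps 1 and 2, $T^*(r)\le T+r+4$ for large $r$. Since $\delta$ is arbitrary, part (ii) follows. ∎

### Proof of Proposition 4

The orthogonal group acts freely on $\Theta(r_j)$ by change of basis. The quotient is therefore a smooth manifold near the true point. By Definition 1(b) and Lemma 1, $\sigma$ induces an immersion there. By Definition 1(a) and compactness, any parameter whose moments are close to the true moments is close to the true point in the quotient.

Near the true moments, $\sigma(\Theta(r_j))$ is thus a smooth manifold of codimension $d(T,r_j)$. On this manifold, the projector on the factor space is a smooth function of the moments.

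Under Assumption 3, $\sqrt{n_j}(\hat\sigma_j-\sigma_j)\Rightarrow N(0,\Omega_j)$ and $\hat\Omega_j\to\Omega_j$ in probability. On the $n_j^{-1/2}$ scale, projection on a smooth manifold agrees with projection on its tangent space up to $o_p(1)$. This is the usual minimum distance expansion, as in Shapiro (1986). It gives the limit in (i) and, by the delta method, part (ii).

For $r<r_j$, Definition 1(a) and compactness keep $\sigma(\Theta(r))$ away from the true moments. So $J_j(r)$ grows at rate $n_j$, which completes (i).

Pairs of subspaces that intersect in dimension exactly $k$ form a smooth submanifold of the product of Grassmannians. Its dimension is $k(T-k)+\sum_j(r_j-k)(T-r_j)$, so its codimension is $k(T-r_1-r_2+k)$. Near any of its points, it coincides with the set where the intersection has dimension at least $k$.

The map from parameters to factor spaces is a submersion. Under $k_0=k$, the restricted model is therefore locally a submanifold of the same codimension. The difference of the squared distances to the two nested tangent spaces gives the chi-square limit in (iii).

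Under $k_0<k$, the restricted parameter set is compact and does not reproduce the true moments. Its minimum grows at rate $n_1$, while $J_1(r_1)+J_2(r_2)=O_p(1)$. ∎

### Proof of Proposition 5

By compactness, it suffices to show that no admissible $(\tilde F,\tilde C)$ with $r$ factors reproduces the moments. Suppose that one does. Identification within each regime gives $\tilde f_t=A_1f_t$ for $t\le T_b$ and $\tilde f_t=A_2f_t$ for $t>T_b$. By Lemma 1,

$$A_1'\tilde C_hA_1=C_h\quad(h\le2r),\qquad A_2'\tilde C_1A_2=C_1^*.$$

Let $s$ range over the last $r$ dates of the first regime, and $t$ over the first $r$ dates of the second. Then (3) gives

$$f_s'C_{t-s}(A_1^{-1}A_2-R)f_t=0.$$

For each $t$, the $r$ rows $f_s'C_{t-s}$ are linearly independent. The $r$ vectors $f_t$ are linearly independent as well. Hence $R=A_1^{-1}A_2$ and $C_1^*=R'C_1R$, which contradicts (3). ∎
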